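# Optimal Random Tours Are Greedy in a Weighted Sense

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nearest-neighbor density $\rho_n$ is the fraction of cities that an optimal traveling salesman tour joins to their nearest neighbor. For uniform cities in the unit square, Li and Zhang state that $\liminf\rho_n\ge(27-32\beta)/7$ almost surely, where $\beta$ is the Euclidean TSP constant. **This paper does not prove that statement at full strength.** It shows that the original argument has a gap, and gives short proofs of what can be recovered. The stated constant is valid when each city is weighted by the difference between its third and first neighbor distances. For $\rho_n$ itself, it is valid after subtracting $0.231$. We determine the best unweighted bound that the original edge count can give. At the estimate $\beta\approx0.7124$, it is about $0.374$ rather than $0.6005$. We also prove that $\rho_n$ stays bounded away from zero, whatever the value of $\beta$.

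## 1 Introduction

The Euclidean traveling salesman problem (TSP) asks for a shortest closed tour through given cities. Let $c_1,c_2,\dots$ be independent and uniform in $[0,1]^2$, and let $l_n$ be the optimal length for the first $n$ of them. Beardwood, Halton and Hammersley [1] proved that there is a constant $\beta$ with

$$l_n/\sqrt n\to\beta\quad\text{a.s.}\tag{1}$$

Optimal tours on such instances use many nearest-neighbor edges. Li and Zhang [7] measure a density of about $0.87$, and use it to explain the greedy behavior of neural solvers. Their Theorem 1 asserts that

$$\liminf_{n\to\infty}\rho_n\ge\frac{27-32\beta}{7}\quad\text{a.s.}\tag{LZ}$$

Their idea is that a city which misses its nearest neighbor must pay extra length, while (1) limits the total payment. However, their proof charges each such city the average price over all cities. The tour may instead miss nearest neighbors mainly where doing so is cheap. What does the argument prove once this is taken into account?

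## 2 Overview

We keep the edge count of [7] and retain the price of each city. This gives the constant of (LZ) for a weighted density (Theorem 1), and a smaller constant for $\rho_n$ (Theorem 2). Three Gaussian integrals replace the Beta integrals, Stirling approximation and second moments of [7]. A bounded-differences argument supplies the almost sure convergence.

Two local exchanges then give an unconditional positive bound (Theorem 3). Finally, we locate the gap in [7] and show that the edge count cannot improve on Theorem 2 (Theorem 4). We neither prove nor disprove (LZ).

All proofs are in the Appendix. Beyond textbook probability, they use only (1) and McDiarmid's inequality.

## 3 The nearest-neighbor density

### 3.1 From tour length to a weighted density

Fix an optimal tour on $n\ge4$ cities. Let $r_k(i)$ be $\sqrt n$ times the distance from $c_i$ to its $k$-th nearest other city. Call $g(i)=r_3(i)-r_1(i)$ the *price* of $c_i$. Write $\langle f\rangle=\frac1n\sum_{i=1}^n f(i)$ for an average over cities. Almost surely, every city has a unique nearest neighbor and a positive price.

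**Definition 1 (Plain and weighted densities).** Let $I(i)=1$ if the tour joins $c_i$ to its nearest neighbor, and $I(i)=0$ otherwise. Set

$$\rho_n=\langle I\rangle,\qquad \tilde\rho_n=\frac{\langle gI\rangle}{\langle g\rangle}.$$

After scaling by $\sqrt n$, the two tour edges at a city have total length at least $r_1+r_2$. If $I=0$, their total is at least $r_2+r_3=r_1+r_2+g$. Every edge has two ends, so

$$\frac{2l_n}{\sqrt n}\ \ge\ \langle r_1+r_2\rangle+\langle(1-I)g\rangle.\tag{2}$$

### 3.2 Lower bounds under the uniform distribution

**Theorem 1.** *Almost surely,*

$$\liminf_{n\to\infty}\tilde\rho_n\ge\frac{27-32\beta}{7}.$$

To remove the weights, we need the limiting law of the price. Let $R_1<R_2<R_3$ be the distances from the origin to the three nearest points of a planar Poisson process of intensity one. Put

$$G=R_3-R_1,\qquad S(t)=\mathbb P(G>t),\qquad h(t)=\mathbb E(G-t)_+.$$

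Closed forms for $S$ and $h$ are given in (5) and (6).

**Theorem 2.** *Almost surely, for every $t>0$,*

$$\liminf_{n\to\infty}\rho_n\ge\frac1t\Big(\frac{27}{16}-2\beta-h(t)\Big).\tag{3}$$

*In particular, the choice $t=7/16$ gives*

$$\liminf_{n\to\infty}\rho_n\ge\frac{27-32\beta}{7}-0.231.$$

**Remark 1.** At the empirical value $\beta\approx0.7124$ [6], Theorem 1 gives about $0.6005$. Theorem 2 gives about $0.370$ at $t=7/16$, and about $0.374$ at the best choice $t\approx0.487$. The proved range is only $0.6421\le\beta\le0.8810$ [3]. It includes values above $27/32$, for which both theorems and (LZ) are vacuous. The next result does not depend on $\beta$, although its constant is extremely small.

**Theorem 3.** *There is an absolute constant $c>0$ such that $\liminf_{n\to\infty}\rho_n\ge c$ almost surely.*

## 4 Limitations of edge counting: Can the weights be dropped?

### 4.1 The missing step

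In the present notation, Appendix A.1 of [7] asserts that

$$\rho_n\langle r_1+r_2\rangle+(1-\rho_n)\langle r_2+r_3\rangle$$

is asymptotically at most $2\beta$. This expression equals the right side of (2) **plus** the covariance

$$C_n=\langle gI\rangle-\langle g\rangle\langle I\rangle=\langle g\rangle(\tilde\rho_n-\rho_n).$$

The assertion would follow from (2) if $\limsup C_n\le0$, but [7] gives no bound on $C_n$. A law of large numbers for the distances does not supply the required one, because $I$ depends on those same distances. One would even expect $C_n$ to be positive, since a high price is a reason to use the nearest-neighbor edge.

### 4.2 No better bound from the edge count

**Theorem 4.** *Suppose $5/8<\beta<27/32$, and define $t_\beta>0$ by $\mathbb E[G;\,G\le t_\beta]=2\beta-5/4$.*

1. *At $t=t_\beta$, the right side of (3) equals $S(t_\beta)$, and $S(t_\beta)<(27-32\beta)/7$.*
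2. *Fix $0<t<t_\beta$ and let $J(i)=\mathbf 1\{g(i)>t\}$. Almost surely, (2) holds with $J$ in place of $I$ for all large $n$, and $\langle J\rangle\to S(t)$.*

Take $t$ close to $t_\beta$. On the actual random cities, the labels $J$ then satisfy the edge count and violate the bound in (LZ). So $S(t_\beta)$ is the best bound that follows when (2) is the only information used about $I$. The labels $J$ need not come from a tour, so they are not a counterexample to (LZ).

**Remark 2.** The experiments in [7] suggest that (LZ) is true, but also that it is difficult. Combined with $\liminf\rho_n\le0.92$, which those experiments support, it would give $\beta\ge0.6425$. This exceeds the deterministic computer-assisted lower bound of [3].

## 5 Related works

**Neighbor distances and the TSP constant.** Charging each city for its two nearest neighbors gives the classical bound $\beta\ge5/8$ [1]. Steinerberger [10] and Gaudio and Jaillet [5] improved it using isolated triples, and Dong and Cao [3] using larger components of random geometric graphs. The use of the third neighbor to bound $\rho_n$, and the constant $(27-32\beta)/7$, are due to Li and Zhang [7]. Theorem 1 is a corrected form of their argument. We know of no complete proof of (LZ).

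**Borrowed techniques.** Laws of large numbers for nearest-neighbor statistics are well known [9], and the sector argument in Appendix A.1 is standard (see, for example, [2]). The threshold choice in Theorems 2 and 4 is the usual Neyman–Pearson argument. Theorem 3 follows the method of Frieze and Pegden [4]. They find many isolated copies of a fixed configuration, and use the fact that an optimal tour enters each copy at most twice.

## 6 Conclusion

The edge count proves the bound $(27-32\beta)/7$ for the price-weighted density. For the plain density it proves Theorem 2 and no more. A proof of (LZ) needs further information about the tour, such as agreement between the two ends of an edge, the absence of subtours, or local optimality.

## A Appendix

McDiarmid's inequality [8] states the following. If $Z_n$ is a function of $n$ independent variables, and changing one variable changes $Z_n$ by at most $K/n$, then

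$$\mathbb P(|Z_n-\mathbb EZ_n|>\varepsilon)\le2e^{-2n\varepsilon^2/K^2}.$$

For fixed $K$, the Borel–Cantelli lemma then gives $Z_n-\mathbb EZ_n\to0$ almost surely.

### A.1 Proof of Theorem 1

**Lemma.** *Almost surely, the empirical law of the $n$ triples $(r_1(i),r_2(i),r_3(i))$ converges weakly to the law of $(R_1,R_2,R_3)$. On this event, every nonnegative continuous function $f$ of ordered triples satisfies*

$$\liminf\,\langle f(r_1,r_2,r_3)\rangle\ge\mathbb Ef(R_1,R_2,R_3).$$

**Proof.** Fix positive rationals $s_1,s_2,s_3$. Let $Z_n$ be the fraction of cities with $r_k\le s_k$ for $k=1,2,3$. Given $c_1$ in the open square, the numbers of other cities within distances $s_k/\sqrt n$ of it converge jointly in law to the corresponding Poisson counts. By bounded convergence,

$$\mathbb EZ_n\to\mathbb P(R_k\le s_k,\ k=1,2,3).$$

Given any point $z$, split the plane into six $60^\circ$ sectors at $z$, and order the cities in each sector by distance from $z$. If $w$ precedes $x$ in a sector, then $|x-w|\le|x-z|$. Hence:

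$(*)$ All but at most $18$ cities $x$ have three other cities within distance $|x-z|$.

Adding a city at $z$ therefore changes at most $18$ existing triples. Moving a city is a deletion followed by an addition, so it changes $Z_n$ by at most $(18+18+1)/n$. By McDiarmid's inequality, $Z_n$ converges almost surely to the limit of its mean. This holds for all rational $s_k$ at once, which gives weak convergence. For the last claim, apply weak convergence to $\min(f,m)$ and let $m\to\infty$. ∎

**Proof of the theorem.** We have

$$\mathbb P(R_k>s)=\sum_{j<k}e^{-\pi s^2}\frac{(\pi s^2)^j}{j!}.$$

The terms $j=0,1,2$ have integrals $\frac12,\frac14,\frac3{16}$ over $s>0$. Thus $\mathbb E(R_1+R_2)=\frac54$ and $\mathbb EG=\frac7{16}$. By (1), (2) and the lemma, almost surely

$$\limsup\,\langle(1-I)g\rangle\le2\beta-\tfrac54,\qquad \liminf\,\langle g\rangle\ge\tfrac7{16}.\tag{4}$$

Since $1-\tilde\rho_n=\langle(1-I)g\rangle/\langle g\rangle$, it follows that

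$$\liminf\tilde\rho_n\ge1-\frac{16}7\Big(2\beta-\frac54\Big)=\frac{27-32\beta}7.\qquad∎$$

### A.2 Proof of Theorem 2

**Proof.** Every city satisfies $tI\ge\min(g,t)-(1-I)g$, as one checks for $I=0$ and $I=1$. Average this over the cities, and apply the lemma and (4):

$$t\liminf\rho_n\ge\mathbb E\min(G,t)-2\beta+\tfrac54=\tfrac{27}{16}-2\beta-h(t).$$

This is (3). It remains to evaluate $h$.

The variable $R_1$ has density $2\pi re^{-\pi r^2}$. Given $R_1=r$, the event $G>t$ says that an annulus of area $\pi(2rt+t^2)$ contains at most one point. Substituting $u=r+t$ and integrating by parts gives

$$\begin{aligned}S(t)&=\int_0^\infty2\pi r\,(1+2\pi rt+\pi t^2)\,e^{-\pi(r+t)^2}\,dr\\&=(1-\pi t^2)e^{-\pi t^2}+\pi^2t^3\operatorname{erfc}(\sqrt\pi\,t),\end{aligned}\tag{5}$$

where $\operatorname{erfc}(\sqrt\pi\,t)=2\int_t^\infty e^{-\pi u^2}du$. Consequently

$$h(t)=\Big(\frac7{16}-\frac{\pi^2t^4}4\Big)\operatorname{erfc}(\sqrt\pi\,t)+\frac{t(2\pi t^2-1)}8\,e^{-\pi t^2},\tag{6}$$

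because both sides have derivative $-S(t)$ and vanish at infinity.

At $t=7/16$ we have $\operatorname{erfc}(\sqrt\pi\,t)<0.2729$ and $e^{-\pi t^2}<0.5482$. Their coefficients in (6) are positive and less than $0.3472$ and $0.0111$, respectively. Hence $h(7/16)<0.1009$, and $\frac{16}7h(7/16)<0.231$. ∎

### A.3 Proof of Theorem 3

**Proof.** Scale the unit square by $\sqrt n$, and place in it $\lfloor\sqrt n/40\rfloor^2$ disjoint square cells of side $40$. In each cell, fix an equilateral triangle of side $1$ centered at the cell's center $o$. Call the cell *special* if it contains exactly six cities, two within distance $1/20$ of each vertex. These six cities lie within distance $1$ of $o$, and each has its partner as nearest neighbor.

*At most four tour edges join a special cell's cities to other cities.* Orient the tour, and suppose three edges lead from the six cities to outside cities. Two of them, $x\to w$ and $x'\to w'$, have $\angle wow'\le120^\circ$. Put $A=|w-o|\ge20$ and $B=|w'-o|\ge20$. Then

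$$|w-w'|\le\sqrt{(A+B)^2-AB}\le A+B-\frac{AB}{2(A+B)}\le A+B-5.$$

Replacing $xw,x'w'$ by $xx',ww'$ gives another tour. It removes length at least $A+B-2$ and adds at most $A+B-3$, contradicting optimality. So at most two edges leave the six cities, and equally many enter.

*At least two cities of a special cell have $I=1$.* By the previous step, at least two of the six have both tour neighbors among the six. Suppose such a city $x$ is not joined to its partner $y$. Skipping $x$ saves at least $0.9+0.9-1.1=0.7$. Reinserting it next to $y$ costs at most $2|x-y|\le0.2$. This again contradicts optimality.

*Special cells have positive density.* Every cell is special with the same probability, which tends to $p=e^{-1600}(\pi/400)^6/8$ by the Poisson limit. Moving one city changes the number $N_n$ of special cells by at most two. McDiarmid's inequality gives $N_n/n\to p/1600$ almost surely. Since $\rho_n\ge2N_n/n$, we may take $c=p/800$. ∎

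### A.4 Proof of Theorem 4

**Proof.** The variable $G$ has a positive density on $(0,\infty)$. So $\mathbb E[G;\,G\le t]$ increases continuously and strictly from $0$ to $7/16$, and $t_\beta$ is well defined. Moreover,

$$\tfrac{27}{16}-2\beta=\mathbb E[G;\,G>t_\beta]=h(t_\beta)+t_\beta S(t_\beta).$$

This identifies the right side of (3) as $S(t_\beta)$. Since $\mathbb E[G\mid G>t_\beta]>\mathbb EG=\frac7{16}$, it also gives $\frac{27}{16}-2\beta>\frac7{16}S(t_\beta)$. Part 1 follows.

For part 2, consider the open disks with centers $c_i$ and radii $d_i=r_3(i)/\sqrt n\le\sqrt2$. By $(*)$, no point lies in more than $18$ of them. Shrinking the unit square toward $c_i$ by the factor $d_i/\sqrt2$ shows that the $i$-th disk covers area at least $d_i^2/2$ of the square. Therefore

$$\langle r_3^2\rangle=\sum_i d_i^2\le36.$$

This gives uniform integrability, so the lemma yields $\langle r_1+r_2\rangle\to5/4$ almost surely.

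The functions $\mathbf 1\{g>t\}$ and $g\mathbf 1\{g\le t\}$ are bounded, and $\mathbb P(G=t)=0$. Weak convergence therefore gives $\langle J\rangle\to S(t)$ and

$$\langle r_1+r_2\rangle+\langle(1-J)g\rangle\to\tfrac54+\mathbb E[G;\,G\le t]<2\beta.$$

By (1), inequality (2) holds for $J$ for all large $n$. ∎
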